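# The Fourth-Root Boundary for Weak-Instrument Inference When Controls Absorb the Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially linear instrumental-variables models in which the controls may absorb nearly all variation in a scalar instrument. Observations are i.i.d., the distribution of the controls is unrestricted, and the control function lies in an unknown multiple of a fixed bounded class. Cross-fitted Anderson–Rubin tests can then reject the truth with probability tending to one, although every nuisance converges faster than $n^{-1/4}$. For every convex symmetric class, we prove that a uniformly valid test with the power of the known-nuisance test exists if and only if the class can be learned at rate $o(n^{-1/4})$. The rate remains necessary without convexity. For nonconvex classes, the rate $n^{-1/4}(\log n)^{-a}$ always suffices when $a>1/2$ and can fail when $a=1/2$. The test is explicit, and its validity requires no condition on the instrument or the first stage. The power guarantee assumes a partially linear first stage, moment conditions, and either homoskedasticity or an instrument nuisance in the same class.

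## 1. Introduction

Double machine learning (DML) removes flexible functions of the controls from the outcome, the treatment and the instrument before forming an IV moment (Chernozhukov et al., 2018). The identification that remains may be weak. Meng (2026) asks how to conduct inference in that case and proves uniform validity of cross-fitted Anderson–Rubin (AR) and score tests under nuisance-rate conditions.

Residualized identification can be weak for two reasons. With first-stage slope $\gamma$ and residual instrument variance $\sigma^2$, the concentration parameter is $\mu^2=n\gamma^2\sigma^2$. The familiar case has $\gamma$ near zero. In the other case $\sigma$ is near zero, because the controls almost determine the instrument. We call this *absorption*. For a binary instrument it is a loss of overlap.

The possibility that flexible controls absorb identifying variation motivates Meng's diagnostics. His validity theorems, however, assume a uniformly nonsingular score covariance. With bounded error variances, that assumption keeps $\sigma$ away from zero.

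We ask which classes of control functions permit inference that is robust to both sources of weakness and as powerful as if the nuisances were known. The answer is given by the minimax error $R_n$ for learning the control function in ordinary regression. In DML theory, $R_n=o(n^{-1/4})$ is a convenient sufficient condition, and slower rates are known to be enough in smoothness classes. Once absorption is allowed, the fourth-root rate is necessary for every class.

Our results concern i.i.d. data, a scalar instrument, and a fixed bounded class of control functions with unknown radius. They are uniform over the distribution of the controls. There are three contributions.

- **A test that is robust to absorption.** The cross-fitted AR test can have size tending to one under the usual rate conditions (Proposition 1). We replace the cross-fitted instrument residual by weights that balance the control class in the sample. Under moment bounds on the structural error, the resulting test is valid for every instrument and first stage whenever $R_n\to0$ (Theorem 1). It has oracle power if the class is convex and $R_n=o(n^{-1/4})$ (Theorem 2). The power result uses a partially linear first stage and the conditions of Section 2.2.

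- **A converse for every class.** If $R_n$ is not $o(n^{-1/4})$, no fixed concentration level guarantees power above size across all radii (Theorem 3). This holds with Gaussian errors, a known first-stage slope, and an instrument nuisance in the same class. For convex classes, the two results give an exact characterization. For nonconvex classes, we determine which powers of $\log n$ make the rate sufficient.

- **The concentration needed beyond the boundary.** Consider Hölder controls of smoothness $\beta\le1$ in dimension $d>2\beta$. In a Gaussian submodel, the threshold for consistent testing is $\mu^2\asymp n^{(d-2\beta)/(d+2\beta)}$, and the same test attains it (Proposition 2).

### 1.1 Related literature

The starting point is Meng (2026), together with the identification-robust DML tests of Ma (2026). Angrist and Frandsen (2022) document that partialling with machine learners can create artificial exclusion restrictions. Arora (2026) compares linear and flexible IV estimates when the instrument is nearly a function of the covariates, and Hounyo (2026) studies identification after nuisance projection. Mikusheva and Sun (2022) find the concentration required when instruments are numerous. Our threshold arises with one instrument and is set by the controls.

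Without absorption, root-$n$ inference in the partially linear model is possible when both nuisances have Hölder smoothness above $d/4$ (Donald and Newey, 1994). That smoothness corresponds to a learning rate of $n^{-1/6}$. Robins et al. (2009) prove lower bounds for related functionals by correlating the nuisances on small cells, and our lower bounds build on that idea. Cai and Guo (2017) treat sparse linear models, and Balakrishnan, Kennedy and Wasserman (2023) treat neighborhoods of black-box fits. Mou, Wainwright and Bartlett (2022) use fat-shattering in lower bounds for off-policy evaluation with known propensities. Theorem 3 assumes no structure beyond slow learnability and derives the hard instance from that property.

The weights in our test belong to the tradition of minimax linear estimation and balancing (Donoho, 1994). Armstrong, Kolesár and Kwon (2020) obtain optimal bias-aware intervals conditional on the design. Hirshberg and Wager (2021) prove efficiency over Donsker classes at a fixed law. Gu, Yin, Cai and Fan (2026) show that the partially linear coefficient can be estimated without consistently learning the treatment nuisance. We do not claim the balancing idea. What is new is oracle power uniformly under absorption, at a rate condition that is also necessary.

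The converse uses the entropy theorem of Rudelson and Vershynin (2006). It also uses a variational form of the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012).

Section 2 gives the model and the failure of cross-fitting. Section 3 presents the test and the main theorems, Section 4 applies them to standard classes, and Section 5 concludes. Supplementary A contains the proofs.

## 2. Model and Identification

### 2.1 Setup

We observe $n$ i.i.d. copies of $(Y,D,Z,W)$ satisfying
$$
Y=\tau_0D+g_0(W)+\zeta,\qquad \mathbb E[\zeta\mid Z,W]=0 .
$$
The variables $Y,D,Z$ are scalar, and $W$ takes values in a standard Borel space. Write
$$
\pi_0(W)=\mathbb E[Z\mid W],\qquad \tilde Z=Z-\pi_0(W),\qquad \sigma^2=\mathbb E\tilde Z^2 .
$$

The control function lies in $B\mathcal G$ for an unknown radius $B\ge1$. Here $\mathcal G$ is a fixed class of measurable functions with values in $[-1,1]$. For measurability, we assume that it has a countable subclass that is dense under pointwise convergence. We also assume that $cg\in\mathcal G$ whenever $g\in\mathcal G$ and $|c|\le1$. Enlarging a class to meet this last requirement changes none of the rate conditions below, by Lemma 1 in Supplementary A.2.

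The learning error of the class is
$$
R_n=\inf_{\hat g}\ \sup_{Q}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat g-g\|_{L^2(Q)} .
$$
The learner $\hat g$ sees $n$ independent pairs consisting of $W\sim Q$ and $g(W)$ plus standard normal noise. Thus $R_n$ involves neither the instrument nor the treatment.

### 2.2 Validity and the oracle benchmark

Let $\mathcal P_B$ contain all laws in the model with
$$
g_0\in B\mathcal G,\qquad \mathbb E[\zeta^2\mid Z,W]\ge1/B,\qquad \mathbb E[\zeta^4\mid Z,W]\le B .
$$
The law of $(D,Z,W)$ is unrestricted, and $\sigma=0$ is allowed. Fix $\alpha\in(0,1)$. A sequence of tests $\phi_n(t)$ of $\tau_0=t$ is **valid** if
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_B}\mathbb E_P\,\phi_n(\tau_0)\le\alpha\qquad\text{for every }B .
$$
Inverting a valid test gives confidence sets with uniform asymptotic coverage.

We evaluate power under the first stage
$$
D=\gamma Z+h_0(W)+v,\qquad \mathbb E[v\mid Z,W]=0 .
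$$
For a tested value $t$, define
$$
u=\zeta+(\tau_0-t)v,\qquad V=\frac{\mathbb E[\tilde Z^2u^2]}{\sigma^2},\qquad \mu^2=n\gamma^2\sigma^2,\qquad \lambda=\frac{|\tau_0-t|\,\mu}{\sqrt V}.
$$
Fix any sequence $k_n\to\infty$ with $k_n=o(n)$. Let $\mathcal Q_{n,B}$ contain the pairs $(P,t)$ with $0<\sigma<\infty$ that satisfy the following conditions.

- **Q1.** $g_0,h_0\in B\mathcal G$, $|\tau_0-t|\le B$ and $\lambda\ge1/B$.
- **Q2.** $\mathbb E[u^2\mid Z,W]\ge1/B$ and $\mathbb E[u^4\mid Z,W]\le B$.
- **Q3.** $\mathbb E|\tilde Z|\,\mathbb E|\tilde Z|^3\le B\sigma^4$ and $n(\mathbb E|\tilde Z|)^2/\sigma^2\ge k_n$.
- **Q4.** Either $\mathbb E[u^2\mid Z,W]$ is constant, or $\pi_0\in B\mathcal G$ and $n\sigma^2\ge1/B$.

Condition Q3 restricts the shape of the residual but not its scale. It holds for large $n$ under bounded kurtosis, however small $\sigma$ is. For $Z\in\{0,1\}$, its first part always holds with $B=2$, and its second part reads $4n\sigma^2\ge k_n$. Overlap may therefore vanish at almost the fastest rate that permits a normal approximation.

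The oracle AR test uses the true conditional means of $Y$, $D$ and $Z$ given $W$. For bounded $\lambda$, its limiting power is
$$
\operatorname{Pow}(\lambda)=\Pr\{|N(\lambda,1)|>z_{1-\alpha/2}\}.
$$
A sequence of tests has **oracle power** if
$$
\liminf_{n\to\infty}\ \inf_{(P,t)\in\mathcal Q_{n,B}}\{\mathbb E_P\,\phi_n(t)-\operatorname{Pow}(\lambda)\}\ge0\qquad\text{for every }B .
$$

### 2.3 Cross-fitted inference under absorption

The cross-fitted AR statistic is $(\sum_i\hat\psi_i(t))^2/\sum_i\hat\psi_i(t)^2$. The score $\hat\psi_i(t)$ is the out-of-fold residual of $Z_i$ times that of $Y_i-tD_i$. Under absorption, the first factor can consist mostly of estimation error. Self-normalization then magnifies a bias that the usual product-rate condition treats as negligible.

**Proposition 1 (Failure of cross-fitted AR inference).** *Let $W$ be uniform on $[0,1]$, and let*
$$
Z=W+\sigma_n\xi,\qquad D=Z+v,\qquad Y=W+\zeta ,
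$$
*where $(\xi,v,\zeta)\sim N(0,I_3)$ is independent of $W$. Thus $\tau_0=0$. Estimate the three conditional means by averages over $\lceil n^{1/3}\rceil$ equal bins, using a fixed number of equal folds. Each nuisance error is $O_p(n^{-1/3})$ in $L^2$.*

*If $\sigma_n=o(n^{-1/6})$, both the cross-fitted AR statistic at $\tau_0$ and the robust residualized first-stage $F$ statistic diverge in probability.*

The test fails even at some concentration levels that grow almost as fast as $n^{2/3}$. The $F$ statistic gives no warning, since it also diverges at $\sigma_n=0$, where $\tau_0$ is unidentified. The example is consistent with Meng's theorems because its score variance vanishes.

## 3. Estimation and Inference

### 3.1 Balanced residualization

We residualize the instrument against the class containing $g_0$ and never estimate $\pi_0$. Write $\mathbf Z=(Z_1,\dots,Z_n)'$. For $b\in(0,1)$, define
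$$
\mathcal A(b)=\Big\{a\in\mathbb R^n:\ \|a\|_2\le1,\quad \|a\|_\infty\le b,\quad \sup_{g\in\mathcal G}\Big|\sum_ia_ig(W_i)\Big|\le b\Big\}.
$$
Given $b_n\to0$, let $\hat a$ maximize $a'\mathbf Z$ over $\mathcal A(b_n)$, with ties broken by smallest Euclidean norm. The three constraints control variance, leverage and bias. The program is convex even if $\mathcal G$ is not, and it uses only $(Z_i,W_i)_{i\le n}$.

For a radius $L_n\to\infty$, estimate the variance by
$$
\hat V(t)=\inf_{\vartheta\in\mathbb R;\ g,h\in L_n\mathcal G}\ \sum_i\hat a_i^2\{Y_i-tD_i-\vartheta Z_i-g(W_i)-h(W_i)\}^2 .
$$
The **balanced AR test** rejects $\tau_0=t$ when
$$
\mathrm{BAR}_n(t)=\frac{\{\sum_i\hat a_i(Y_i-tD_i)\}^2}{\hat V(t)+b_n}>\chi^2_{1,1-\alpha}.
$$
The added $b_n$ prevents spurious rejection when the constraints force the weights toward zero.

### 3.2 Identification-robust inference

Validity requires only that the class be learnable at some rate.

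**Theorem 1 (Uniform validity).** *Suppose $R_n\to0$ and $b_n\to0$. If $L_n\to\infty$ slowly enough, the balanced AR test is valid.*

The remaining question is how much identifying variation the constraints remove. At the fourth-root rate, they remove asymptotically none of $\tilde Z$.

**Theorem 2 (Oracle power).** *Suppose that one of the following holds:*

*(i) $\mathcal G$ is convex and $R_n=o(n^{-1/4})$;*

*(ii) $R_n=O(n^{-1/4}(\log n)^{-a})$ for some $a>1/2$.*

*If $b_n\to0$ and $L_n\to\infty$ slowly enough, the balanced AR test is valid and has oracle power.*

The tuning sequences depend only on $\mathcal G$ and $k_n$. Supplementary A.3 and A.4 state what "slowly enough" requires. Under homoskedasticity, $\pi_0$ can be any function and need not be learnable.

### 3.3 Necessity of the fourth-root rate

The converse holds in a small Gaussian submodel. Let
$$
D=Z+v,\qquad Y=\tau_0Z+g_0(W)+u, \tag{1}
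$$
where $(u,v)\sim N(0,I_2)$ is independent of $(Z,W)$, so that $\zeta=u-\tau_0v$. Require $g_0,\pi_0\in B\mathcal G$ and $\mathbb E\tilde Z^4\le B\sigma^4$.

Let $\mathcal S^0_B$ contain these laws with $\tau_0=0$. Let $\mathcal S^1_{n,B}(\mu)$ contain those with $\tau_0=1$ and $n\sigma^2=\mu^2$. The slope and the reduced-form covariance are known, so absorption is the only source of weakness. The oracle test of $\tau_0=0$ has limiting power $\operatorname{Pow}(\mu)$.

**Theorem 3 (Impossibility).**

*(i) Suppose $R_n$ is not $o(n^{-1/4})$. For every $\mu>0$ and $\eta>0$, there is a $B$ such that, for infinitely many $n$, every test $\phi$ satisfies*
$$
\inf_{P\in\mathcal S^1_{n,B}(\mu)}\mathbb E_P\,\phi\ \le\ \sup_{P\in\mathcal S^0_B}\mathbb E_P\,\phi+\eta . \tag{2}
$$
*If $n^{1/4}R_n$ is unbounded, $B$ can be taken to be an absolute constant.*

*(ii) There is a nonconvex class with $R_n=O(n^{-1/4}(\log n)^{-1/2})$ such that, for every $\mu,\eta>0$, (2) holds for some $B$ and all large $n$.*

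After enlarging $B$, the null laws belong to $\mathcal P_B$. The alternatives, paired with $t=0$, belong to $\mathcal Q_{n,B}$ for large $n$. Theorems 2 and 3 therefore give the main result.

**Corollary 1 (The fourth-root boundary).** *For convex $\mathcal G$, a valid test with oracle power exists if and only if $R_n=o(n^{-1/4})$.*

The characterization has no logarithmic gap and no intermediate case. For a convex class, either nothing is lost relative to the oracle, or no concentration level guarantees nontrivial power across all radii.

### 3.4 The concentration needed beyond the boundary

A class $\epsilon$-*shatters* $w_1,\dots,w_m$ if there are levels $l_j$ with the following property. For every $s\in\{\pm1\}^m$, some $g$ in the class satisfies $s_j\{g(w_j)-l_j\}\ge\epsilon$ for all $j$. Let $\operatorname{fat}(\epsilon)$ be the supremum of such $m$ for $\mathcal G$.

**Proposition 2 (Identification threshold).**

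*(i) If $\mathcal G$ is convex, (2) holds for all $n$ and $\mu$ with $B=1$ and*
$$
\eta=\mu\sqrt{n/\operatorname{fat}(\mu/\sqrt n)} .
$$

*(ii) Let $\mathcal G$ consist of the functions $g:[0,1]^d\to[-1,1]$ with $|g(w)-g(w')|\le\|w-w'\|_\infty^\beta$, where $0<\beta\le1$ and $\beta<d/2$. Put $T_n=n^{(d-2\beta)/(d+2\beta)}$.*

*If $\mu_n^2/T_n\to0$, every valid test of $\tau_0=0$ has worst-case power at most $\alpha+o(1)$ over $\mathcal S^1_{n,1}(\mu_n)$. If $\mu_n^2/T_n\to\infty$, the balanced AR test with slow enough tuning has power tending to one uniformly over each $\mathcal S^1_{n,B}(\mu_n)$.*

Part (i) explains the exponent $1/4$. Suppose the class can vary freely at amplitude $\epsilon$ on $m$ cells. Only observations that share a cell reveal whether the outcome responds to the instrument or to the cell. If $m\gg n$, there are about $n^2/m$ such observations, so testing requires $n^2\epsilon^2\gg m$. Learning the cell values from $N$ observations requires $N\epsilon^2\gg m$. Testing with $n$ observations is thus as demanding as learning with $N=n^2$. The oracle detects signals of size $n^{-1/2}=N^{-1/4}$.

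## 4. Applications

By Lemma 1, the boundary can be read from the uniform $L^2$ entropy $H(\epsilon)$ of the class. The condition $R_n=o(n^{-1/4})$ is equivalent to $\epsilon^2H(\epsilon)\to0$.

| Control class | Entropy | Valid test with oracle power |
|---|---|---|
| Hölder ball of order $\beta$ on $[0,1]^d$ | $\asymp\epsilon^{-d/\beta}$ | Exists if and only if $\beta>d/2$ |
| Symmetric convex hull of a bounded VC-subgraph class | $O(\epsilon^{-p})$ for some $p<2$ | Exists |
| Linear functionals of norm at most one on the unit ball of $\ell^2$ | $\gtrsim\epsilon^{-2}$ | Does not exist |

The upper bounds are Theorems 2.7.1 and 2.6.9 of van der Vaart and Wellner (1996). The lower bounds follow by shattering a grid and an orthonormal set, respectively.

The first row shows that absorption requires twice the smoothness $d/4$ that is otherwise enough. In particular, a Lipschitz function of two geographic coordinates is already too flexible. The second row covers ensembles of bounded-depth trees with bounded total weight in any fixed dimension.

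Proposition 2(i) also limits corrections that rely only on nuisance accuracy. Apply it to the class of all functions on $[0,1]$ bounded by $\epsilon_n$. This class describes an analyst who knows only that the zero fits for $g_0$ and $\pi_0$ have uniform error at most $\epsilon_n$. It shatters arbitrarily large sets, so worst-case power does not exceed size when $\mu^2\le n\epsilon_n^2$. No corrected moment can therefore deliver oracle power from error bounds alone if $\sqrt n\,\epsilon_n\to\infty$. Theorem 2 succeeds because the weights use the class itself.

## 5. Discussion and Conclusion

Robustness to a small first-stage slope does not imply robustness to absorption. For convex control classes, both are compatible with oracle power exactly when the control function can be learned faster than $n^{-1/4}$. The usual cross-fitted test need not be valid under that condition, while the balanced test is valid and matches the oracle.

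The results have several limits. They concern a scalar instrument, independent observations and a class that does not change with $n$. They do not cover clusters or sparse models of growing dimension. The benchmark is the AR test based on $\tilde Z$, which need not be efficient under heteroskedasticity. The converse is a worst case over distributions of the controls and places $\pi_0$ in the same class as $g_0$. Knowledge of a much smaller class for $\pi_0$ may help. Finally, the tuning conditions are asymptotic, and we have not studied finite-sample choices.

## Supplementary A. Formal Results, Sources and Proofs

Constants $c,C>0$ may change between appearances. In A.3 and A.4, stochastic orders are uniform over the relevant class for each fixed $B$.

### A.1 Proof of Proposition 1

Let $J=\lceil n^{1/3}\rceil$ and $S^2=\sigma_n^2+J^{-2}$. Let $\rho(W)$ be $W$ minus the midpoint of its bin, so that $\mathbb E\rho^2=1/(12J^2)$. The held-out residuals of $Z$, $Y$ and $D$ are
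$$
\rho+\sigma_n\xi-A_Z,\qquad \rho+\zeta-A_Y,\qquad \rho+\sigma_n\xi+v-A_D .
$$
Each $A$ is the training average, within the bin, of the terms preceding it.

With probability tending to one, every bin has at least $cn/J$ training observations. Hence $\|A_Z\|_{L^2}=O_p(n^{-1/3}S)$. The functions $A_Y$ and $A_D$ are $O_p(n^{-1/3})$ in $L^2$ and $O_p(1)$ in supremum norm. This gives the stated nuisance rates.

Given the training data, the score at $t=0$ has mean
$$
\mathbb E\rho^2+\langle A_Z,A_Y\rangle=\frac{1+o_p(1)}{12J^2}
$$
and second moment $O_p(S^2)$. Since $S/\sqrt n=o(J^{-2})$, its average over each fold has the same leading term. The AR statistic is therefore at least of order $nJ^{-4}/S^2\to\infty$.

Likewise, the averages of the instrument–treatment residual product and of the squared instrument residual both equal $(1+o_p(1))\{\sigma_n^2+1/(12J^2)\}$. The fitted slope tends to one, and the average squared first-stage score is $O_p(S^2)$. Thus $F$ is at least of order $nS^2\to\infty$. ∎

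### A.2 Learning rates, entropy and shattering

Let $H(\epsilon)$ be the supremum over $Q$ of the logarithm of the $\epsilon$-covering number of $\mathcal G$ in $L^2(Q)$, with centers in $\mathcal G$. The first lemma is a version of the relation between entropy and risk in Yang and Barron (1999).

**Lemma 1.** *If $R_n\to0$, then $H(\epsilon)<\infty$ for all $\epsilon>0$. Moreover, for $a\ge0$,*
$$
\begin{aligned}
R_n=o(n^{-1/4})&\iff H(\epsilon)=o(\epsilon^{-2}),\\
R_n=O(n^{-1/4}\log^{-a}n)&\iff H(\epsilon)=O(\epsilon^{-2}\log^{-4a}(1/\epsilon)).
\end{aligned}
$$

*Proof.* Suppose $R_n<\epsilon/4$. Take a maximal $\epsilon$-separated subset of an $L^2(Q)$ ball of radius $2\epsilon$ in $\mathcal G$. By Markov's inequality, some learner identifies each member with probability at least $1/2$. Each sample law has Kullback–Leibler divergence at most $2n\epsilon^2$ from that of the center. Fano's inequality gives
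$$
H(\epsilon)\le H(2\epsilon)+2\log2+4n\epsilon^2 .
$$
Use the smallest admissible $n$ at each scale and sum over dyadic scales, noting that $H(2)=0$. This proves finiteness and both forward implications.

Conversely, suppose $\epsilon\le1/2$ and $H(\epsilon)+\log(1/\epsilon)\le n\epsilon^2$. Let $\hat g$ be least squares over a minimal $\epsilon$-net in the empirical norm $\|\cdot\|_n$. The net depends only on the design, so the Gaussian maximal inequality gives $\mathbb E\|\hat g-g\|_n\le C\epsilon$.

Theorem 11.2 of Györfi et al. (2002) states that, for a class bounded by $M$ with uniform entropy $H$,
$$
\Pr\{\exists f:\ \|f\|_{L^2(Q)}>2\|f\|_n+x\}\le3\exp\{H(\sqrt2\,x/24)-nx^2/(288M^2)\}.
$$
Apply it to $\mathcal G-g$ with $M=2$ and $x=48\epsilon$. The right side is at most $3\epsilon$, so $R_n\le C\epsilon$. Both reverse implications follow. ∎

**Lemma 2.** *There are absolute constants such that every class with values in $[-1,1]$ satisfies*
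$$
H(\epsilon)\le C\sup_{s\ge c\epsilon}\,(s/\epsilon)\operatorname{fat}(s).
$$

*Proof.* We use Theorem 1.3 of Rudelson and Vershynin (2006). If a class satisfies $\operatorname{fat}(a\epsilon)\le\frac12\operatorname{fat}(\epsilon)$ for some $a>1$ and all $\epsilon>0$, then $H(\epsilon)\le C\operatorname{fat}(c\epsilon)$, with constants depending only on $a$.

Put $\bar f(\epsilon)=\sup_{s\ge\epsilon}(s/\epsilon)\operatorname{fat}(s)$. By the law of large numbers, it suffices to treat restrictions of the class to finite sets, so we may take $\bar f$ finite. It satisfies $\bar f(4\epsilon)\le\bar f(\epsilon)/4$.

Adjoin new points $j=1,2,\dots$ to the domain. At point $j$, allow every value of magnitude at most $\sup\{s:\bar f(s)\ge j\}$. The enlarged class has shattering dimension between $\lfloor\bar f(\epsilon)\rfloor$ and $2\lfloor\bar f(\epsilon/2)\rfloor$ at scale $\epsilon$. It therefore meets the hypothesis with $a=8$, and its entropy dominates that of the original class. ∎

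### A.3 Proof of Theorem 1

By Lemma 1, we can choose $L_n\to\infty$ with
$$
L_n\inf_{\epsilon>0}\{\epsilon+b_n^{1/4}e^{H(\epsilon)}\}\to0 . \tag{3}
$$
Condition on $(Z_i,W_i)_{i\le n}$ and write $a=\hat a$ and $b=b_n$. At $t=\tau_0$, the sum in the numerator is $a'\zeta$ plus a term of magnitude at most $Bb$. If $\|a\|_2\le b^{3/4}$, this sum is $o_p(\sqrt b)$, so the rejection probability tends to zero.

Otherwise put $p_i=a_i^2/\|a\|_2^2\le\sqrt b$ and $\bar V=\sum_ip_i\,\mathbb E[\zeta_i^2\mid Z_i,W_i]\ge1/B$. The bias divided by $\|a\|_2$ is at most $Bb^{1/4}$. By the Berry–Esseen theorem, $a'\zeta/(\|a\|_2\bar V^{1/2})$ is uniformly asymptotically standard normal. It remains to show that $\hat V(\tau_0)/\|a\|_2^2\ge\bar V-o_p(1)$.

Use the inner product with weights $p_i$, and let $M$ project orthogonally to $\mathbf Z$. With $f$ ranging over $L_n\mathcal G+L_n\mathcal G-g_0$,
$$
\frac{\hat V(\tau_0)}{\|a\|_2^2}=\inf_f\|M\zeta-Mf\|_p^2\ge\|\zeta\|_p^2-\|\zeta-M\zeta\|_p^2-2\sup_f|\langle\zeta,Mf\rangle_p| .
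$$
The first term is $\bar V+o_p(1)$. Every fixed vector $x$ satisfies $\mathbb E\langle\zeta,x\rangle_p^2\le\sqrt{Bb}\,\|x\|_p^2$, so the second term is $o_p(1)$.

For large $n$, the functions $f$ are bounded by $3L_n$ and have a $2L_n\epsilon$-net of size $e^{2H(\epsilon)}$. Hence
$$
\mathbb E\sup_f|\langle\zeta,Mf\rangle_p|\le B^{1/4}L_n\{2\epsilon+3b^{1/4}e^{H(\epsilon)}\}.
$$
By (3), the third term is also $o_p(1)$. ∎

### A.4 Proof of Theorem 2

**Step 1: the class cannot fit noise at the oracle scale.** For independent random signs $\xi_i$, define
$$
\omega(m)=\sup_{w_1,\dots,w_m}\frac1{\sqrt m}\,\mathbb E\sup\Big\{\sum_i\xi_if(w_i):\ f\in\operatorname{conv}\mathcal G,\ \sum_if(w_i)^2\le1\Big\}.
$$
Clearly $\omega(m)\le1$. We claim that $\omega(m)\to0$.

Under (i), a net at Euclidean radius $\delta$ gives
$$
\omega(m)\le2\delta+\{2H(\delta/\sqrt m)/m\}^{1/2}.
$$
By Lemma 1, the last term vanishes for each fixed $\delta$.

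Under (ii), Lemma 1 gives $\int_0^1\sqrt{H(\epsilon)}\,d\epsilon<\infty$. Let $\Pi$ project $\mathbb R^m$ onto the span of an empirical $\delta$-net of $\mathcal G$. For $\|f\|_2\le1$, we have $\xi'\Pi f\le\|\Pi\xi\|_2$, whose mean is at most $e^{H(\delta)/2}$. The supremum of $\xi'(I-\Pi)f$ over the hull equals its supremum over $\mathcal G$. The set $(I-\Pi)\mathcal G$ has empirical radius at most $\delta$ and entropy at most $H$. Dudley's inequality yields
$$
\omega(m)\le e^{H(\delta)/2}m^{-1/2}+C\int_0^\delta\sqrt{H(\epsilon)}\,d\epsilon .
$$
In both cases, let $m\to\infty$ and then $\delta\to0$.

**Step 2: the same holds for the residualized instrument.** Put $e_i=\tilde Z_i/(\sqrt n\sigma)$ and $k=n(\mathbb E|\tilde Z|)^2/\sigma^2\ge k_n$. By Q3,
$$
\mathbb E\|e\|_2^2=1,\qquad \mathbb E\|e\|_1=\sqrt k,\qquad \mathbb E\|e\|_3^3\le B/\sqrt k . \tag{4}
$$
Thus $\|e\|_2=1+o_p(1)$ and $\max_i\mathbb E[e_i^2\mid W_i]=o_p(1)$.

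Let $K\subset\mathbb R^n$ be the closed convex hull of the sample restrictions of $\mathcal G$, and put
$$
\Delta=\sup\{e'f:\ f\in K,\ \|f\|_2\le1\}.
$$
Symmetrize conditionally on the controls. For $\delta\in(0,1)$, let $I=\{i:\delta<\sqrt k\,|e_i|\le1/\delta\}$. By (4), $\mathbb E\sum_{i\notin I}e_i^2\le(1+B)\delta$ and $\mathbb E|I|\le k/\delta$. Use Cauchy–Schwarz outside $I$ and the contraction principle on $I$. For any $m_0$,
$$
\tfrac12\,\mathbb E\Delta\le\sqrt{(1+B)\delta}+\frac{\sqrt{m_0}}{\delta\sqrt k}+\delta^{-3/2}\sup_{m\ge m_0}\omega(m).
$$
Together with (4), this gives $\mathbb E(\Delta+\|e\|_\infty)\le B\rho_n$ for a sequence $\rho_n\to0$ that depends only on $\mathcal G$ and $k_n$. Choose $b=b_n\to0$ with $\rho_n/b_n^2\to0$, and choose $L_n$ as in (3).

**Step 3: balancing preserves the signal.** Let $N_b(z)=\max_{a\in\mathcal A(b)}a'z$. The set $\mathcal A(b)$ is the polar of the convex hull of three sets: the Euclidean unit ball, the $\ell^1$ ball of radius $1/b$, and $K/b$. By the bipolar theorem, $N_b(z)\le r$ implies
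$$
z=x+y+f,\qquad \|x\|_2\le r,\quad \|y\|_1\le r/b,\quad f\in(r/b)K . \tag{5}
$$

Work on the event $\|e\|_2\le2$. Apply (5) to $e$, with $b^2$ in place of $b$ and $r=N_{b^2}(e)\le2$. Then $\|f\|_2\le6/b^2$, so
$$
\|e\|_2^2\le r\|e\|_2+(2\|e\|_\infty+6\Delta)/b^2 .
$$
Hence $r\ge1-o_p(1)$. A maximizer $a^*\in\mathcal A(b^2)$ therefore satisfies $a^{*\prime}e\ge1-o_p(1)$ and $\|a^*-e\|_2=o_p(1)$.

Now write $\mathbf Z/(\sqrt n\sigma)=q+e$, where $q$ depends only on the controls. If $N_b(q)>3$, the triangle inequality gives $N_b(q+e)\ge1$. Otherwise decompose $q=x+y+f$ by (5) with $r=3$, conditionally on the controls. Then
$$
|a^{*\prime}q|\le6b+3\|a^*-e\|_2+|e'x|=o_p(1),
$$
because $e'x$ has conditional mean zero and conditional variance at most $9\max_i\mathbb E[e_i^2\mid W_i]$. Since $a^*\in\mathcal A(b)$, both cases give
$$
\hat a'\mathbf Z\ge(1-o_p(1))\sqrt n\,\sigma . \tag{6}
$$

**Step 4: power.** Put $V_i=\mathbb E[u_i^2\mid Z_i,W_i]$ and $S^2=\sum_i\hat a_i^2V_i$. Under the first alternative in Q4, $S^2\le V$. Under the second, $|\hat a'q|\le B^{3/2}b$, so (6) forces $\|\hat a-e\|_2=o_p(1)$. Then (4) and the law of large numbers give $S^2=\sum_ie_i^2V_i+o_p(1)=V+o_p(1)$.

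The reduced form is
$$
Y-tD=(\tau_0-t)\gamma Z+g_0(W)+(\tau_0-t)h_0(W)+u .
$$
Once $L_n\ge B^2$, it follows that $\hat V(t)\le\sum_i\hat a_i^2u_i^2=S^2+o_p(1)$. The sum in the numerator equals $\Theta+\hat a'u+o(1)$, where $\Theta=(\tau_0-t)\gamma\,\hat a'\mathbf Z$. By (6), $|\Theta|\ge(1-o_p(1))\lambda\sqrt V$, and $\lambda\sqrt V\ge B^{-3/2}$.

Fix a small $\delta>0$ and condition on the instruments and controls. If $S\ge\delta$, the Berry–Esseen theorem bounds the rejection probability below by
$$
\operatorname{Pow}(|\Theta|/S)-o(1)\ge\operatorname{Pow}(\lambda)-o_p(1).
$$
If $S<\delta$, Chebyshev's inequality bounds it below by $1-C_B\delta^2-o_p(1)$. Take expectations and let $\delta\to0$. Validity follows from Theorem 1. ∎

### A.5 Proof of Theorem 3(i)

We first extract a large family of functions that are uniformly close to each other. We then find a prior on this family about which a small sample reveals little. Under that prior, confounding by the controls imitates a treatment effect.

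**Step 1: a large family in a thin band.** Lemmas 1 and 2 imply $\limsup_{\epsilon\to0}\epsilon^2\operatorname{fat}(\epsilon)>0$. For some $c_0>0$, there are therefore arbitrarily large finite sets $S_0$ that are $\epsilon_0$-shattered with $|S_0|\epsilon_0^2\ge c_0$.

Consider the pairs $(S,\epsilon)$ with $S\subseteq S_0$, $\epsilon\ge\epsilon_0$ and $S$ $\epsilon$-shattered. Choose one for which $|S|\epsilon$ is at least half its supremum, and put $m=|S|$. Then $m\epsilon^2\ge c_0/2$. Also $m\ge m\epsilon\ge\frac12(c_0|S_0|)^{1/2}\to\infty$.

The restriction of $\mathcal G$ to $S$ satisfies $s\operatorname{fat}(s)\le2m\epsilon$ for all $s\ge\epsilon$. By Lemma 2, it is covered by $e^{m/10}$ balls of radius $C_1\epsilon$ in $L^2$ of the uniform law on $S$, where $C_1$ is absolute. One ball contains at least $2^me^{-m/10}$ of the shattering functions.

Put $A=10C_1$. Each function in that ball differs from its center by more than $A\epsilon$ on at most $m/100$ points. There are at most $e^{0.06m}$ possible exceptional sets. Keep the functions that share the most common one, and delete those points. Then keep one function for each sign pattern on the remaining points. At least $2^{0.99m}e^{-0.16m}\ge e^{m/2}$ functions survive.

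Relabel the remaining points as $w_1,\dots,w_m$, so that now $m\epsilon^2\ge c_0/3$. We have a family $\mathcal F\subseteq\mathcal G$ with the following properties.

- $\log|\mathcal F|\ge m/2$.
- At each $w_j$, its values lie in an interval of length $2A\epsilon$ and at distance at least $\epsilon$ from a level $l_j$.
- Distinct members have distinct sign patterns relative to the levels.

**Step 2: a prior that resists updating.** For a prior $\nu$ on $\mathcal F$, let $F_j^\nu$ be the distribution function of $g(w_j)/\epsilon$ when $g\sim\nu$. Define
$$
\Psi(\nu)=\frac1m\sum_j\int F_j^\nu(1-F_j^\nu)\in[0,A/2].
$$
Let $\nu$ minimize $\Psi(\nu)-(2A/m)\operatorname{Ent}(\nu)$, where $\operatorname{Ent}$ is Shannon entropy. Comparison with the uniform prior gives $\operatorname{Ent}(\nu)\ge m/4$.

Put $\bar g=\mathbb E_\nu g$, $x_j=\{g(w_j)-\bar g(w_j)\}/\epsilon$ and $p_j=\nu\{g(w_j)>l_j\}$. The entropy of the $j$th sign is at most $2\sqrt{p_j(1-p_j)}\le\sqrt{\operatorname{Var}x_j}$. The signs determine $g$, so
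$$
\bar v^2:=\frac1m\sum_j\operatorname{Var}x_j\ge\frac1{16}. \tag{7}
$$

Let $O$ be any observation generated from $g\sim\nu$. Write $\nu^O$ for the posterior and $I(g;O)$ for the mutual information. Every posterior competes in the minimization that defines $\nu$. Therefore
$$
\frac1m\sum_j\mathbb E\int(F_j^{\nu^O}-F_j^\nu)^2=\Psi(\nu)-\mathbb E\Psi(\nu^O)\le\frac{2A}m\,I(g;O).
$$
Let $\nu_j$ and $\nu_j^O$ be the prior and posterior laws of $x_j$. Their Wasserstein distance $\mathsf W_1$ is the $L^1$ distance between their distribution functions. Cauchy–Schwarz gives
$$
\frac1m\sum_j\mathbb E\,\mathsf W_1(\nu_j^O,\nu_j)\le2A\sqrt{I(g;O)/m}. \tag{8}
$$

**Step 3: the two hypotheses.** Fix $\iota\in(0,1)$. Define $\kappa$ by $n\kappa^2(\bar v^2+\iota^2)=\mu^2$, and put $\ell=\kappa/\epsilon$. By (7), $\sqrt n\,\kappa\le4\mu$.

Draw $g\sim\nu$. Independently of $g$ and across $i$, draw a uniform index $J_i$, a value $y_i\sim\nu_{J_i}$, and $z_i\sim N(0,1)$. Set
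$$
W_i=w_{J_i},\qquad Z_i=\ell g(W_i)+\kappa(y_i+\iota z_i).
$$
Given $g$, these observations are i.i.d. with $\pi_0=\ell g$ and $n\sigma^2=\mu^2$. The kurtosis of $\tilde Z$ is bounded by an absolute constant.

Generate $(Y,D)$ from (1). Under the null, take $\tau_0=0$ and $g_0=2\ell g$. Under the alternative, take $\tau_0=1$ and $g_0=\ell\tilde g$. Here $\tilde g$ is an independent draw from $\nu$, with normalized deviations $\tilde x_j$.

The pairs $X_i=(W_i,Z_i)$ have the same joint law under both mixtures, and $D-Z$ is independent noise. Write $X=(X_i)_{i\le n}$. The variable $Y_i-Z_i-\ell\bar g(W_i)$ equals
$$
u_i+\kappa(x_{J_i}-y_i)-\kappa\iota z_i\quad\text{under the null},\qquad u_i+\kappa\tilde x_{J_i}\quad\text{under the alternative}.
$$
We compare both mixtures with the reference law under which this variable is $u_i$. Dropping $\kappa\iota z_i$ costs at most $4\mu\iota$ in total variation.

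The remaining shifts have the form $\kappa S_i$ with $|S_i|\le2A$. Given $X$, the chi-square divergence from the reference is $\mathbb E[\exp(\kappa^2S'S^*)\mid X]-1$, where $S^*$ is a conditionally independent copy of $S$. The exponent is bounded by $64A^2\mu^2$ in magnitude. By exchangeability,
$$
\mathbb E(S'S^*/n)^2\le C/n+\Gamma,\qquad \Gamma=\mathbb E\{\mathbb E[S_1S_2\mid X]^2\}.
$$
The total variation distance from the reference is thus at most $C_\mu(n^{-1}+\Gamma)^{1/4}$.

**Step 4: bounding $\Gamma$.** First take $S_i=x_{J_i}-y_i$. Let $\chi\in\{\pm2A\}$ be an unbiased random rounding of $S_2$, and put $O=(X_2,\dots,X_n,\chi)$. Then $\Gamma=\mathbb E[S_1\varphi(X_1,O)]$, where $\varphi=\chi\,\mathbb E[S_1S_2\mid X]$ is bounded by $8A^3$.

Given $J_1=j$, the observation $X_1$ is a function of $x_j+y_1+\iota z_1$. Writing $\varphi$ in these coordinates, define
$$
G(x;j,O)=\mathbb E_{y\sim\nu_j,\ z\sim N(0,1)}\big[(x-y)\,\varphi(j,x+y+\iota z,O)\big].
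$$
Exchanging $x$ and $y$ shows that $\int G\,d\nu_j=0$. Gaussian smoothing makes $G$ Lipschitz in $x$, with constant $C/\iota$, on the interval supporting $\nu_j$. Since $(J_1,y_1,z_1)$ is independent of $(g,O)$, inequality (8) gives
$$
\Gamma=\frac1m\sum_j\mathbb E\int G(x;j,O)\,(\nu_j^O-\nu_j)(dx)\le\frac C\iota\sqrt{I(g;O)/m}.
$$
The $X_i$ are independent given $g$, and their Gaussian noise implies $I(g;X_i)\le A^2/(2\iota^2)$. The variable $\chi$ adds at most $\log2$. Hence $\Gamma\le C_\iota\sqrt{n/m}$.

For $S_i=\tilde x_{J_i}$, the quantity $\mathbb E[S_1S_2\mid X]$ depends only on $(J_1,J_2)$. Apply (8) to $\tilde g$ with $O=(J_2,\chi)$, where $\chi$ again rounds $S_2$. The relevant test function is linear in $\tilde x_{J_1}$, and the information is at most $\log2$. Hence $\Gamma\le C/\sqrt m$.

**Step 5: conclusion.** Take $n=\lfloor\delta m\rfloor$ for a fixed $\delta>0$. The total variation distance between the two mixtures is at most
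$$
4\mu\iota+C_{\mu,\iota}\,\delta^{1/8}+o(1).
$$
Choose $\iota$ and then $\delta$ to make this smaller than $\eta$. Since $m\epsilon^2\ge c_0/3$, the multiplier $\ell\le4\mu/(\epsilon\sqrt n)$ is bounded. The mixtures are therefore supported on $\mathcal S^0_B$ and $\mathcal S^1_{n,B}(\mu)$ for a fixed $B$, which proves (2).

If $n^{1/4}R_n$ is unbounded, Lemmas 1 and 2 allow $m\epsilon^2\to\infty$. Then $\ell\to0$, and $B$ need only cover the absolute kurtosis bound. ∎

### A.6 Proof of Theorem 3(ii)

Let $W$ have coordinates $W_{jk}\in\{\pm1\}$, for $j\ge1$ and $1\le k\le N_j=\lceil\exp(4^j/j^2)\rceil$. Define
$$
\mathcal G=\Big\{\sum_jc_jW_{jk_j}:\ |c_j|\le2^{-j},\ 1\le k_j\le N_j\Big\}.
$$
Truncating the sum and rounding its coefficients gives $H(\epsilon)=O(\epsilon^{-2}\log^{-2}(1/\epsilon))$. Lemma 1 gives the stated learning rate.

Let the coordinates be independent uniform signs. All sums and products below run over the $j$ with $n^{0.3}\le2^j\le n^{0.4}$. Put
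$$
\theta=\frac\mu{\sqrt n},\qquad \rho_j=\frac{2^j}{2j\sqrt n},\qquad c_j=\ell\,2^{-j},\qquad \ell=\frac{2\mu}{\sum_j1/j}.
$$
Then $\sum_jc_j\rho_j=\theta$ and $\sum_j\rho_j\to0$. The multiplier $\ell$ is bounded because $\sum_j1/j\to\log(4/3)$.

Let $Z=\theta\xi$ with $\xi\in\{\pm1\}$. Under the alternative, $\xi$ is uniform and independent of $W$, and $g_0=0$. Under the null, draw the $k_j$ independently and uniformly, and set
$$
\mathbb E[\xi\mid W]=p=\sum_j\rho_jW_{jk_j},\qquad g_0=g=\sum_jc_jW_{jk_j}.
$$
These laws lie in the required submodels for a fixed $B$ and large $n$.

Consider two draws $k,k'$, and let $E=\{j:k_j=k_j'\}$. Their one-observation likelihood ratios relative to the alternative have inner product
$$
\mathbb E\big[(1+\xi p)(1+\xi p')\exp\{(g-\theta\xi)(g'-\theta\xi)\}\big].
$$
The exponent is $O(n^{-0.6})$, so expanding the exponential to first order leaves an error of $O(n^{-1.2})$.

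The constant term contributes $1+\sum_{j\in E}\rho_j^2$. The linear term is $O(n^{-0.6})$. It vanishes when $E$ is empty, because its two factors are then independent given $\xi$, and
$$
\mathbb E[(1+\xi p)(g-\theta\xi)\mid\xi]=\xi(\mathbb E[pg]-\theta)=0 .
$$
The chi-square divergence of the null mixture from the alternative therefore satisfies
$$
1+\chi^2\le e^{o(1)}\prod_j\big\{1+N_j^{-1}\exp(n\rho_j^2+Cn^{0.4})\big\}.
$$
Here $n\rho_j^2\le\frac14\log N_j$ and $\log N_j\ge n^{0.6}/j^2$. The product tends to one, which proves (2). ∎

### A.7 Proof of Proposition 2

**(i)** Put $\sigma=\mu/\sqrt n$, and let functions $g_s$ $\sigma$-shatter $m$ points. On these points, the convex hull of the vectors $(g_s-g_{-s})/2$ has support function at least $\sigma\|\cdot\|_1$. It therefore contains $[-\sigma,\sigma]^m$, so $\mathcal G$ realizes every vector $\sigma s$ with $s\in\{\pm1\}^m$.

Take $W$ uniform on the points and $s$ uniform on $\{\pm1\}^m$. Set $Z=\sigma\{s(W)+\xi\}$ for an independent sign $\xi$. Use $g_0=\sigma s$ under the null and $g_0=-\sigma s$ under the alternative. Then
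$$
Y=\sigma s(W)+u\quad\text{under the null},\qquad Y=\sigma\xi+u\quad\text{under the alternative}.
$$
Given the controls, distinct cells are independent. A cell with one observation has the same law under both mixtures, by exchanging $s(W)$ and $\xi$. A cell with $k\ge2$ observations contributes at most $k\sigma^2$ to the Kullback–Leibler divergence, even if its signs are revealed. The expected number of observations in such cells is at most $n^2/m$. Pinsker's inequality bounds the total variation distance by $\sigma n/\sqrt m=\mu\sqrt{n/m}$.

**(ii)** A grid gives $\operatorname{fat}(\epsilon)\ge c\epsilon^{-d/\beta}$ for small $\epsilon$, so the first claim follows from (i).

For the second, we exhibit feasible weights. Constants may depend on $B$, $d$ and $\beta$. Let $E$ be the set of control values where $\mathbb E[\tilde Z^2\mid W]\ge\sigma^2/2$ and $\mathbb E[\tilde Z^4\mid W]\le8B^2\sigma^4$. The Paley–Zygmund and Markov inequalities give $\Pr(W\in E)\ge1/(8B)$. For two observations with controls in $E$, Paley–Zygmund also gives
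$$
\Pr\{|Z_i-Z_j|\ge\sigma/2\mid W_i,W_j\}\ge c .
$$

Partition $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil(n/b_n)^{2/(d+2\beta)}\rceil$, so that $M^d\ge n$. Let $n_l$ count the observations in $E$ and cube $l$, and put $U=\sum_l\lfloor n_l/2\rfloor$. We have $\mathbb E\lfloor n_l/2\rfloor\ge c(\mathbb En_l)^2/(1+\mathbb En_l)$, so convexity gives $\mathbb EU\ge cn^2M^{-d}$.

Deleting an observation lowers $U$ by at most one, and at most $2U$ deletions do so. The Efron–Stein inequality gives $\operatorname{Var}U\le2\mathbb EU$. With probability tending to one, we can therefore select $q\asymp n^2M^{-d}$ disjoint pairs in $E$, each within one cube, with $q\le n^2M^{-d}$.

In each pair, give weight $(2q)^{-1/2}$ to the larger instrument value and $-(2q)^{-1/2}$ to the other. Then $\|a\|_2=1$ and
$$
\sup_{g\in\mathcal G}\Big|\sum_ia_ig(W_i)\Big|\le\sqrt q\,M^{-\beta}\le b_n .
$$
If $b_n\to0$ slowly enough, also $\|a\|_\infty\le b_n$, so these weights are feasible. With probability tending to one,
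$$
\hat a'\mathbf Z\ge c\sigma\sqrt q\ge c\,b_n\mu_n/\sqrt{T_n},
$$
which diverges for slow enough $b_n$. The other terms in the numerator of $\mathrm{BAR}_n(0)$ are $O_p(1)$, as is its denominator. ∎
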